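# Polynomial spectral gaps on almost every manifold, with rates for the training of graph convolutional neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a quantitative form of Uhlenbeck's generic simplicity theorem. For almost every closed $m$-dimensional submanifold of $\mathbb R^d$ of class $C^r$, in the sense of prevalence, the Laplace–Beltrami eigenvalues satisfy $\lambda_{k+1}-\lambda_k\ge c\,k^{-r/m-3}$ for all $k$. Here $m\ge2$, $r\ge 2m+2$, and the codimension is arbitrary. The same bound holds for almost every $C^r$ Riemannian metric and almost every $C^r$ sampling density, for all $r\ge1$. For submanifolds and metrics we show that the exponent must grow linearly in $r$, and we solve the case $r=\infty$ exactly: a nonincreasing sequence bounds the gaps of almost every smooth manifold from below, up to a constant, if and only if it decays faster than every power. Thus the spectral gap hypothesis of Tengler, Brune and Iglesias holds almost everywhere at these finite regularities, and fails almost everywhere on an open set of smooth manifolds. As a consequence, the training of shallow graph convolutional networks has a spectral window of polynomial size and an algebraic convergence rate on almost every $C^r$ manifold.

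*2020 Mathematics Subject Classification:* 58J50, 35P15, 58J37, 68T07.

## 1 Introduction

Spectral methods for point clouds rest on the convergence of graph Laplacian eigenvectors to eigenfunctions of the underlying manifold. The error bound for the $k$-th eigenvector is divided by the distance from $\lambda_k$ to its neighbors. For fixed $k$ this distance is a constant. It becomes the central quantity once the number of eigenvectors in use grows with the sample.

This is the situation in the work of Tengler, Brune and Iglesias [TBI] on the continuum limit of training for shallow graph convolutional neural networks (GCNNs). Their filters assign a separate weight to each of the first $K(n)$ eigenvectors of a graph with $n$ vertices, and the admissible size of $K(n)$ is dictated by the spectral gaps of the manifold. To obtain a window that grows like a power of $n$, they assume that the gaps decay at most polynomially, and they note that this may not be verifiable [TBI, Sec. 3.2].

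Behind this assumption lies a basic question of spectral geometry. By Uhlenbeck's theorem [Uhl], all gaps of a generic manifold are positive. How large are they? We show that the answer is governed by the regularity of the manifold.

**Roadmap of the approach.** Perturbation theory for two close eigenvalues is valid only on the scale of their distance to the remaining spectrum. At high frequency, clusters may contain unboundedly many eigenvalues, and splitting them one at a time loses too much. We work instead with the sum $\lambda_1+\dots+\lambda_k$, which is a semiconcave function of the geometry regardless of clusters. If the $k$-th gap is small and some perturbation couples the two eigenfunctions, this function has an approximate corner. Averaging second differences along a measure-preserving flow shows that such corners are rare.

It remains to bound the coupling from below. For submanifolds of low codimension this is delicate, because few variations of the metric are available and the coupling can degenerate. We show by a blow-up argument that degeneration forces the eigenfunctions to concentrate on a set of directions determined by the second fundamental form. For almost every submanifold this set contains no complete geodesic, which rules out the concentration.

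**Main results.** First, almost every $C^r$ submanifold, metric or density satisfies
$$\lambda_{k+1}-\lambda_k\ge c\,k^{-r/m-3}\qquad\text{for all }k\ge 1 .$$
Second, for submanifolds and metrics no exponent below $(r-6)/(2m)$ is possible, and we characterize the almost-everywhere lower bounds in the smooth category. Third, we deduce algebraic rates for the training of shallow GCNNs.

**Organization of the paper.** Section 2 fixes the setting, and Section 3 states the results. Sections 4 and 5 prove the coupling and level spacing estimates. Section 6 constructs small gaps, and Section 7 treats the training problem.

**Related works.** Generic simplicity for metrics was proved in [Uhl], and within conformal classes in [BW, BU]. Recent refinements give the codimension of each multiplicity [GK] and generic linear independence of the spectrum over $\mathbb Q$ [FHL]. Generic planar domains have no uniform gap [Bou]. These results give no rate, and we know of no earlier explicit lower bound for all gaps of a generic manifold. For explicit spectra, such as those of rectangles, small gaps can be studied by Diophantine methods [BBRR].

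For random Schrödinger operators on the lattice, level spacing follows from Minami's estimate [Min], which relies on rank-one perturbations. In the continuum, Dietlein and Elgart [DE] use Cartan's lemma to obtain a quasi-polynomial spacing near the bottom of the spectrum. Our concavity argument is closer in spirit to the isolation lemma [MVV] and to bounds on the near-singularities of convex functions [CDM].

That time reversal produces superpolynomially small gaps in nearly integrable systems is due to Shnirelman [Shn]. The quasimodes in Section 6 are the classical Gaussian beams of Babich, Lazutkin and Ralston (see [Ral]), for which we keep track of finite regularity.

On the graph side we use the estimates of [GGHS], which build on [BIK]. Sharper bounds that still depend on the gap are in [GLV]. Filters that are regular functions of the Laplacian transfer without a gap assumption [Lev], but cannot weight nearby modes independently.

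## 2 Setup and notation

### 2.1 Geometric data and their spectra

Let $\mathcal M$ be a compact connected smooth manifold without boundary, of dimension $m\ge2$. A metric $g$ and a positive function $p$ define the forms
$$\mathfrak a(u,v)=\int_{\mathcal M} g(\nabla u,\nabla v)\,p^2\,dV_g,\qquad \mathfrak b(u,v)=\int_{\mathcal M} uv\,p\,dV_g .$$
These forms and $g$ are extended to complex arguments bilinearly, without conjugation. The associated operator $\Delta=-p^{-1}\operatorname{div}(p^2\nabla\,\cdot)$ is the limit of unnormalized graph Laplacians with sampling density $p$. It has eigenvalues $0=\lambda_1<\lambda_2\le\dots$ and real $\mathfrak b$-orthonormal eigenfunctions $\phi_k$. We write
$$\gamma_k=\lambda_{k+1}-\lambda_k .$$
Multiplying $p$ by a constant only rescales the spectrum, so we leave $p$ unnormalized except when sampling.

The *datum* $X$ is one of the following.

- **(E)** An embedding $X:\mathcal M\to\mathbb R^d$, with the induced metric and $p=1$. Here $d$ is any dimension in which $\mathcal M$ embeds.
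- **(M)** A metric $X=g$, with $p=1$.
- **(D)** A density $X=p$, with a fixed smooth metric.

In each setting the $C^r$ data form an open subset $\mathcal O^r$ of the space $\mathcal X^r$ of $C^r$ sections of a vector bundle. Throughout, $r\in\mathbb N\cup\{\infty\}$, with $r\ge2m+2$ in (E) and $r\ge1$ in (M) and (D).

The min-max principle, Weyl's law and elliptic regularity give, locally uniformly in $X$ and for $k\ge2$,
$$\lambda_k\asymp k^{2/m},\qquad \|\phi_k\|_{H^i}\le C\lambda_k^{i/2}\quad(i=0,1,2).\tag{2.1}$$
The first estimate is uniform on small $C^1$ balls. We write $D=-i\partial$. Constants $c,C$ may change from line to line.

### 2.2 Almost every datum

We use the standard notion of null set in infinite dimensions [Chr, HSY]. A Borel set in $\mathcal X^r$ is *shy* if some Borel probability measure vanishes on all its translates. Subsets of such sets are also called shy. A property holds for *almost every* datum if it fails on a shy set.

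Shy sets have empty interior, and countable unions of shy sets are shy. Since $\mathcal X^r$ is separable and metrizable, a set that is shy near each of its points is shy.

### 2.3 Proximity graphs and shallow GCNNs

Let $\mathcal M\subset\mathbb R^d$ be of class $C^3$, and let $x_1,x_2,\dots$ be independent samples from a probability measure $\mu=p\,dV_g$ with positive $C^1$ density. Let $\eta\ge 0$ be nonincreasing, Lipschitz on $[0,1]$ and zero beyond, with $\eta(1/2)>0$. Put $\sigma_\eta=\int_{\mathbb R^m}y_1^2\eta(|y|)\,dy$ and
$$\Delta_nv(x_i)=\frac{2}{\sigma_\eta nh_n^{m+2}}\sum_{j\le n}\eta\Big(\frac{|x_i-x_j|}{h_n}\Big)\big(v(x_i)-v(x_j)\big).$$

By [GGHS, Thm. 2], almost surely for all large $n$ some map transports $\mu$ to the empirical measure while moving points by at most $\varepsilon_n=Cn^{-1/m}(\log n)^{3/4}$. Composing with this map identifies graph signals isometrically with piecewise constant functions in $L^2(\mu)$. Let $P_n$ be the orthogonal projection onto these functions, and let $(\lambda_k^{(n)},\phi_k^{(n)})$ be the orthonormal eigenpairs of $\Delta_n$. We assume that the deterministic bandwidths satisfy
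$$\tau_n:=h_n+\varepsilon_n/h_n\to0 .$$

We now recall the model of [TBI]. Fix $\alpha\in(0,1]$ and a Lipschitz activation $\sigma$, and set
$$b*u=\sum_k\langle b,\phi_k\rangle\langle u,\phi_k\rangle\phi_k,\qquad \|u\|_{H^\alpha}^2=\sum_k(1+\sqrt{\lambda_k})^{2\alpha}\langle u,\phi_k\rangle^2 .$$
The parameter space $\Theta$ is the product of the unit balls of $H^\alpha$, $L^2$ and $H^\alpha$, with the weak topology. For $\theta=(a,b,c)\in\Theta$ and a finite signed measure $\rho$ on $\Theta$, the neural response and the network are
$$\psi(u,\theta)=\langle a,\sigma(b*u+c)\rangle,\qquad f_\rho(u)=\int_\Theta\psi(u,\theta)\,d\rho(\theta).$$
Given training pairs $(u_i,y_i)\in H^\alpha\times\mathbb R$, a locally Lipschitz loss $\ell\ge0$ and $\zeta>0$, the empirical risk minimization (ERM) functional is
$$J(\rho)=\frac1N\sum_{i=1}^N\ell(f_\rho(u_i),y_i)+\zeta\|\rho\|_{TV}.$$

The discrete objects $*_n,\Theta_n,\psi_n,f^{(n)}_\rho,J_n$ are defined in the same way from the graph eigenpairs and the signals $P_nu_i$. Their parameters are restricted to the span of the first $K(n)$ eigenvectors. Set
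$$S_{n,\alpha}v=\sum_{k\le K(n)}\bigg(\frac{1+\sqrt{\lambda_k}}{1+\sqrt{\lambda_k^{(n)}}}\bigg)^{\alpha}\langle v,\phi_k\rangle\,\phi_k^{(n)} .$$
Then $Q_n=(S_{n,\alpha},S_{n,0},S_{n,\alpha})$ maps $\Theta$ onto $\Theta_n$. Its inverse on the first $K(n)$ modes is denoted by $Q_n^*:\Theta_n\to\Theta$.

## 3 Main results and discussion

**Theorem 3.1 (Polynomial gaps).** *In each of the settings (E), (M) and (D), let $r<\infty$. For almost every $X\in\mathcal O^r$ there is $c>0$ such that*
$$\gamma_k\ge c\,k^{-r/m-3}\qquad\text{for all }k\ge1 .$$

**Theorem 3.2 (The role of regularity).** *In the settings (E) and (M), the following hold.*

1. *If $7\le r<\infty$, then $\liminf_k k^{(r-6)/(2m)}\gamma_k<\infty$ for every datum in a nonempty open subset of $\mathcal O^r$.*
2. *In a nonempty open subset of $\mathcal O^\infty$, almost every datum has simple spectrum and satisfies $\liminf_k k^N\gamma_k=0$ for every $N$.*
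3. *Let $(\delta_k)$ be positive and nonincreasing. Then $\inf_k\gamma_k/\delta_k>0$ for almost every $X\in\mathcal O^\infty$ if and only if $\delta_k=O(k^{-N})$ for every $N$.*

**Theorem 3.3 (Rates for training).** *In the setting of Section 2.3, suppose $\gamma_k\ge ck^{-\beta}$ for all $k$, where $\beta\ge0$. Let $K=K(n)=\lfloor\tau_n^{-1/(\beta+5)}\rfloor$. Almost surely, for all large $n$ and suitable signs of the eigenvectors:*

1. $\sum_{k\le K}\|\phi_k^{(n)}-\phi_k\|_{L^2}^2\le C/K$.
2. *For every $u\in H^\alpha$,*
$$\sup_{\theta\in\Theta}|\psi_n(P_nu,Q_n\theta)-\psi(u,\theta)|\le CK^{-\alpha/m}(1+\|u\|_{H^\alpha}).$$
3. *If $\rho_n$ minimizes $J_n$ and $\rho=(Q_n^*)_\#\rho_n$, then*
$$|J_n(\rho_n)-\inf J|+|J(\rho)-\inf J|\le CK^{-\alpha/m},$$
*and $|f^{(n)}_{\rho_n}(P_nu)-f_\rho(u)|\le CK^{-\alpha/m}(1+\|u\|_{H^\alpha})$ for every $u\in H^\alpha$.*

By Theorem 3.1, the hypothesis of Theorem 3.3 holds with $\beta=r/m+3$ for uniform sampling on almost every $C^r$ submanifold. It also holds for almost every $C^r$ density on any given smooth submanifold. With $h_n=n^{-1/(2m)}$, the window is
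$$K(n)=n^{1/(2r+16m)-o(1)} .$$
A network trained on one graph can be moved to another through $Q_{n'}Q_n^*$. By parts 2 and 3, it is then optimal on the second graph up to an algebraically small error.

Simplicity also removes an ambiguity in the model. The product $b*u$ depends on the choice of eigenbasis. For a simple spectrum only signs can be chosen, and these are absorbed into $b$.

## 4 Coupling of neighboring eigenfunctions

### 4.1 The first variation

Fix $k\ge2$, and write $\lambda=\lambda_k$ and $w=\phi_k+i\phi_{k+1}$. For a variation $Y$ of the datum, put
$$\Phi(Y)=(\partial_Y\mathfrak a-\lambda\,\partial_Y\mathfrak b)(w,w).$$
If $(d_{ij})$ is the matrix of $\partial_Y\mathfrak a-\lambda\partial_Y\mathfrak b$ in the basis $\phi_k,\phi_{k+1}$, then $\Phi(Y)=d_{11}-d_{22}+2id_{12}$. Hence $|\Phi(Y)|$ is the difference between the two eigenvalues of this matrix.

Introduce the tensor
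$$T=\nabla w\otimes\nabla w-\tfrac12\big(g(\nabla w,\nabla w)-\lambda w^2\big)g^{-1},\qquad \operatorname{div}T=(\lambda w+\operatorname{div}\nabla w)\nabla w .$$
For $p=1$, a variation $\dot g$ of the metric gives $\Phi=-\int\dot g_{ab}T^{ab}\,dV_g$. In (E) we insert $\dot g_{ab}=\partial_aX\cdot\partial_bY+\partial_bX\cdot\partial_aY$ and integrate by parts. In all three settings we obtain $\Phi(Y)=\int\langle Y,q\rangle\,dV_g$, with
$$q=\begin{cases}2T^{ab}\,\mathrm{II}_{ab}-2i\gamma_k\,\phi_{k+1}\,dX(\nabla w)&\text{in (E)},\\ -T&\text{in (M)},\\ 2p\,g(\nabla w,\nabla w)-\lambda w^2&\text{in (D)}.\end{cases}$$
Here $\mathrm{II}$ is the second fundamental form, and $\vec H$ will denote its trace. Thus
$$q=B(dw,dw)+\lambda Aw^2+e,\tag{4.1}$$
where $e$ is the term containing $\gamma_k$ in (E) and is zero otherwise. The vector-valued coefficients $A,B$ are of class $C^1$ and depend continuously on $X$. If $\gamma_k\le1$, then (2.1) gives
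$$\|e\|_{L^1}\le C\lambda^{1/2},\qquad \|q\|_{W^{1,1}}\le C\lambda^{3/2}.\tag{4.2}$$

On the energy surface $\Sigma=\{(x,\xi)\in T^*\mathcal M:p|\xi|_g^2=1\}$ we have
$$B(\xi,\xi)-A=\begin{cases}2\big(\mathrm{II}(\xi^\sharp,\xi^\sharp)-\vec H\big)&\text{in (E)},\\ g^{-1}-\xi^\sharp\otimes\xi^\sharp&\text{in (M)},\\ 3&\text{in (D)}.\end{cases}$$
Let $Z\subset\Sigma$ be the zero set of this expression. It is empty in (M) and (D). In (E) it can contain entire geodesics, for example the circles around a cylindrical piece of a surface. We call $X$ *admissible* if $Z$ is empty or contains no complete orbit of the geodesic flow.

**Lemma 4.1.** *Almost every datum is admissible.*

*Proof.* Only (E) needs an argument. Limits of orbits are orbits, so the inadmissible data form a relatively closed set. In a chart, and for $v\in\mathbb R^m\setminus\{0\}$, consider
$$F(x,v)=\vec H-\frac{\mathrm{II}(v,v)}{g(v,v)}=\Pi^\perp\Big(g^{ab}-\frac{v^av^b}{g(v,v)}\Big)\partial_a\partial_bX,$$
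where $\Pi^\perp$ is the normal projection. Let $\mathcal G$ be the geodesic spray, let $\mathbf e$ be a coordinate vector of $\mathbb R^d$, and put $F_i=\mathbf e\cdot\mathcal G^iF$ for $0\le i<2m$.

Each $F_i$ is a smooth function of $v$ and of the $(i+2)$-jet of $X$ at $x$. Derivatives of order $i+2$ enter only through
$$\Pi^\perp\mathbf e\cdot\Big(g^{ab}-\frac{v^av^b}{g(v,v)}\Big)\partial_a\partial_b\,(v\cdot\partial)^iX .$$
Where $\Pi^\perp\mathbf e\ne0$, this is a nonzero linear form in those derivatives. Indeed, its symbol is a product of nonzero polynomials, because $m\ge2$. By this triangular structure, $(F_0,\dots,F_{2m-1})$ is a submersion there as a function of the $(2m+1)$-jet.

Let $\mathcal P$ be a finite-dimensional space of smooth maps that realizes every $(2m+1)$-jet at every point. Fix any $X\in\mathcal X^r$, and evaluate the $F_i$ for $X+Y$, with $Y\in\mathcal P$ and $v\in\mathbb S^{m-1}$. On the open set where $X+Y$ is an embedding and $\Pi^\perp\mathbf e\neq0$, this gives a $C^1$ submersion in $(x,v,Y)$. Its zero set has dimension $\dim\mathcal P-1$, so its projection to $\mathcal P$ is Lebesgue null.

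If $X+Y$ is inadmissible, then $Y$ lies in such a projection for one of finitely many charts and vectors $\mathbf e$. A Gaussian measure on $\mathcal P$ therefore witnesses shyness. ∎

### 4.2 A lower bound for the coupling

A plane wave $e^{i\xi\cdot x}$ annihilates the expression $B(dW,dW)+AW^2$ exactly when $B(\xi,\xi)=A$. The next lemma, a relative of Titchmarsh's theorem of supports, shows that superposition cannot cancel any other frequency.

**Lemma 4.2.** *Let $W$ be a complex tempered solution of $-\sum_j\partial_j^2W=W$ on $\mathbb R^m$. Suppose that $B(dW,dW)+AW^2=0$ on $\mathbb R^m$, with constant $A$ and $B$. Then $B(\xi,\xi)=A$ on $\operatorname{supp}\widehat W$.*

*Proof.* Since $(|\xi|^2-1)\widehat W=0$, the distribution $\widehat W$ is supported in the unit sphere and has some finite order $N$. Thus $W$ is entire, and the quadratic identity holds on $\mathbb C^m$. Fix $\xi_0\in\operatorname{supp}\widehat W$ and $\epsilon\in(0,1)$. For $t>0$, the function $W_t(x)=e^{-t}W(x-it\xi_0)$ satisfies the same identity, and
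$$\widehat{W_t}=e^{t(\xi\cdot\xi_0-1)}\widehat W=e^{-t|\xi-\xi_0|^2/2}\,\widehat W .$$
The last equality holds because the two multipliers differ by a smooth multiple of $|\xi|^2-1$.

Put $\|F\|_\epsilon=\sup_x(1+\epsilon|x|)^{-N}|F(x)|$, which is finite for $F=W_t$. Choose $\varphi\in C_c^\infty(\{|\xi-\xi_0|<\epsilon/2\})$ with $\langle\widehat W,\varphi\rangle=1$. Then
$$1=\big\langle\widehat{W_t},e^{t|\xi-\xi_0|^2/2}\varphi\big\rangle\le C_\epsilon(1+t)^{N+m+1}e^{t\epsilon^2/8}\|W_t\|_\epsilon .\tag{4.3}$$

Let $\chi\in C_c^\infty(\mathbb R^m)$ equal one on the unit ball, and split the multiplier $\xi-\xi_0$ using $\chi((\xi-\xi_0)/\epsilon)$. The inner part has a convolution kernel of modulus $\epsilon^{m+1}|\mathcal K(\epsilon x)|$, with $\mathcal K$ a fixed Schwartz function. The outer part is supported in $|\xi-\xi_0|\ge\epsilon$. Hence
$$\|(D-\xi_0)W_t\|_\epsilon\le C\epsilon\|W_t\|_\epsilon+C_\epsilon(1+t)^Ne^{-t\epsilon^2/2},$$
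with $C$ independent of $\epsilon$ and $t$. By (4.3), the second term is smaller than the first when $t$ is large.

At a point where the weighted modulus of $W_t$ is at least half its supremum, we obtain $W_t\ne0$ and $|dW_t-i\xi_0W_t|\le4C\epsilon|W_t|$. The quadratic identity at this point gives $|A-B(\xi_0,\xi_0)|\le C'\epsilon$. Now let $\epsilon\to0$. ∎

**Proposition 4.3.** *Every admissible $X_0$ has a neighborhood $\mathcal U\subset\mathcal O^r$ and constants $c,k_0>0$ such that*
$$\|q\|_{L^1}\ge c\lambda_k$$
*whenever $X\in\mathcal U$, $k\ge k_0$ and $\gamma_k\le1$, for any choice of orthonormal eigenfunctions.*

*Proof.* Otherwise there are $X_l\to X_0$ and $k_l\to\infty$ for which the corresponding $w_l$, $q_l$ and $\hbar=\lambda_{k_l}^{-1/2}$ satisfy
$$\hbar^2\|q_l-e_l\|_{L^1}\to0,\qquad \|(\hbar^2\Delta_{X_l}-1)w_l\|_{L^2}\le C\hbar^2 .\tag{4.4}$$
Pass to a subsequence with a semiclassical measure $\mathfrak m$ [Zwo, Ch. 5]. The norms $\|w_l\|_{L^2}$ are bounded below and $\hbar\nabla w_l$ is bounded in $L^2$, so $\mathfrak m\neq0$. By (4.4), $\operatorname{supp}\mathfrak m\subset\Sigma$.

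*Step 1: the support of $\mathfrak m$ is not contained in $Z$.* Only (E) needs an argument. In a chart, $w_l$ solves
$$\mathcal H_lw_l=O_{L^2}(\hbar^2),\qquad \mathcal H_l=\hbar D_a\,G_l^{ab}\,\hbar D_b-\varrho_l,$$
where $\varrho_l=\sqrt{\det g_l}$ and $G_l=\varrho_lg_l^{-1}$ converge in $C^1$.

The usual proof of flow invariance applies to these varying coefficients. Indeed, let $f_l\to f$ in $C^1$ and let $\chi(x,\xi)$ be a smooth compactly supported symbol. Expanding $f_l(x)-f_l(y)$ to first order in the kernel of the commutator and applying Schur's test gives
$$\tfrac i\hbar[f_l,\operatorname{Op}_\hbar\chi]=-\partial_af\,\operatorname{Op}_\hbar(\partial_{\xi_a}\chi)+o_{L^2\to L^2}(1).$$
Since $\mathcal H_l$ is symmetric, $\langle\frac i\hbar[\mathcal H_l,\operatorname{Op}_\hbar\chi]w_l,w_l\rangle\to0$. It follows that $\int\{G(\xi,\xi)-\varrho,\chi\}\,d\mathfrak m=0$.

The Hamiltonian orbits of $G(\xi,\xi)-\varrho$ on $\Sigma$ are reparametrized geodesics of $X_0$. So $\operatorname{supp}\mathfrak m$ is a union of complete geodesic orbits, and admissibility provides $(x_0,\xi_0)\in\operatorname{supp}\mathfrak m\setminus Z$.

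*Step 2: blow-up.* In a chart, choose a closed ball $V$ around $x_0$ and $\varphi\in C_c^\infty(\mathbb R^m)$ with $\varphi(\xi_0)\ne0$, such that the coefficients of $X_0$ satisfy
$$B_x(\xi,\xi)\ne A(x)\qquad\text{on }V\times\operatorname{supp}\varphi .\tag{4.5}$$
Multiply $w_l$ by a cutoff that equals one on a neighborhood $V'$ of $V$. Set $W_{l,x}(y)=w_l(x+\hbar y)$ and
$$z_l=\mathbf 1_{V'}\big(\hbar^2|q_l-e_l|+|(\hbar^2\Delta_{X_l}-1)w_l|^2\big).$$
For $x\in V$, define
$$I_l(x)=|(\varphi(D)W_{l,x})(0)|^2,\qquad N_l(x)=\int\frac{\sum_{i\le2}|\nabla^iW_{l,x}|^2}{(1+|y|)^{m+1}}\,dy,\qquad R_l(x)=\int\frac{z_l(x+\hbar y)}{(1+|y|)^{m+1}}\,dy .$$

Since $I_l=|\varphi(\hbar D)w_l|^2$ and $(x_0,\xi_0)\in\operatorname{supp}\mathfrak m$, we have $\liminf\int_VI_l>0$. Fubini's theorem, (2.1) and (4.4) give $\int_VN_l\le C$ and $\int_VR_l\le\epsilon_l$ for some positive $\epsilon_l\to0$. Hence there are $x_l\in V$ with
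$$N_l(x_l)+\epsilon_l^{-1}R_l(x_l)<C'I_l(x_l).$$

Along a subsequence, $x_l\to x_\infty\in V$. The functions $W_{l,x_l}/\sqrt{I_l(x_l)}$ converge to a tempered function $W$, weakly in the weighted $H^2$ space and strongly in $H^1_{\rm loc}$. Weak convergence gives $|(\varphi(D)W)(0)|=1$. Since $R_l(x_l)/I_l(x_l)\to0$, we also have
$$p\,g^{ab}D_aD_bW=W,\qquad B(dW,dW)+AW^2=0,$$
with all coefficients frozen at $x_\infty$.

After a linear change of variables, Lemma 4.2 and (4.5) show that $\widehat W$ and $\varphi$ have disjoint supports. Thus $\varphi(D)W=0$, a contradiction. ∎

## 5 Level spacing

### 5.1 Small gaps produce corners

**Lemma 5.1.** *Let $\mathfrak a_t,\mathfrak b_t$, for $|t|\le1$, be the forms of a smooth path of data with initial velocity $Y$. Suppose that, for some $\kappa\le1$, all real $u$ and $i=1,2$,*
$$|\partial_t^i\mathfrak a_t(u,u)|\le\kappa\,\mathfrak a_t(u,u),\qquad |\partial_t^i\mathfrak b_t(u,u)|\le\kappa\,\mathfrak b_t(u,u).$$
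*Let $S(t)$ be the sum of the first $k$ eigenvalues. Then, for $0\le t\le1$,*
$$2S(0)-S(t)-S(-t)+45\,\kappa t^2k\lambda_{k+1}\ \ge\ \big(t|\Phi(Y)|-4\gamma_k\big)_+ ,$$
*where $\lambda_{k+1}$, $\gamma_k$ and $\Phi$ are taken at $t=0$.*

*Proof.* For a $k$-dimensional subspace $E\subset H^1$, let $F_E(t)=\operatorname{tr}(\mathsf B_t^{-1}\mathsf A_t)$, where $\mathsf A_t,\mathsf B_t$ are the matrices of the two forms in any basis of $E$. Ky Fan's principle [Fan] states that $S(t)=\min_EF_E(t)$.

At a given time, choose the basis so that $\mathsf B=I$. Then
$$F_E'=\operatorname{tr}(\mathsf A'-\mathsf B'\mathsf A),\qquad F_E''=\operatorname{tr}(\mathsf A''-\mathsf B''\mathsf A-2\mathsf B'\mathsf A'+2\mathsf B'^2\mathsf A).$$
The matrices $\mathsf B',\mathsf B''$ have operator norm at most $\kappa$. The matrices $\mathsf A',\mathsf A''$ have trace norm at most $\kappa\operatorname{tr}\mathsf A$, as one sees in their eigenbases. So $|F_E'|\le2F_E$ and $|F_E''|\le6\kappa F_E$, and therefore
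$$|F_E(t)-F_E(0)-tF_E'(0)|\le3e^2\kappa t^2F_E(0)\qquad(|t|\le1).$$

Take $E=\operatorname{span}(\phi_1,\dots,\phi_{k-1},v)$, where $v$ is a unit vector in $\operatorname{span}(\phi_k,\phi_{k+1})$. Since $\lambda_k\le\mathfrak a_0(v,v)\le\lambda_{k+1}$, we have $F_E(0)\le S(0)+\gamma_k\le k\lambda_{k+1}$. Moreover,
$$\big|F_E'(0)-s_0-(\dot{\mathfrak a}_0-\lambda_k\dot{\mathfrak b}_0)(v,v)\big|\le\gamma_k,$$
with $s_0$ independent of $v$.

Bound $S(t)$ using the $v$ that minimizes this quadratic form, and bound $S(-t)$ using the $v$ that maximizes it. The extreme values differ by $|\Phi(Y)|$, so
$$S(t)+S(-t)\le2S(0)+4\gamma_k-t|\Phi(Y)|+6e^2\kappa t^2k\lambda_{k+1}.$$
Using $v=\phi_k$ at both times gives the same bound without the two middle terms. Since $6e^2<45$, the claim follows. ∎

### 5.2 A probabilistic spacing estimate

For each large $j$, fix a smooth partition of unity with $O(2^{jm})$ elements. We take them supported in balls of radius $2^{-j}$ with bounded overlap, and with $C^i$ norms $O(2^{ij})$. Multiply them by the members of a fixed finite family of smooth sections that spans every fiber. Denote the resulting sections by $Y_{j\iota}$.

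**Proposition 5.2.** *Every admissible $X_0$ has an open neighborhood $\mathcal U\subset\mathcal O^r$ and constants $c_0,C_0,C,k_0$ with the following property. Let $k\ge k_0$, and let $j=j(k)$ be the least integer with $2^j\ge C_0k^{1/m}$. Let $0<s\le c_0j^{-1}2^{-j}$, let $X'\in\mathcal X^r$ be arbitrary, and put*
$$X(\omega)=X'+s\sum_\iota\omega_\iota Y_{j\iota}$$
*with independent standard Gaussians $\omega_\iota$. Then, for $0<\delta\le1$,*
$$\mathbb P\Big(X(\omega)\in\mathcal U,\ \ \max_\iota|\omega_\iota|\le j/2,\ \ \gamma_k(X(\omega))\le\delta\Big)\le C\,j\,k^{2-1/m}\,\frac{\delta}{s}.$$

*Proof.* Take $\mathcal U$ from Proposition 4.3, and shrink it so that (4.2) is uniform on it and it lies in a small $C^1$ ball around $X_0$. Let $\mathcal E$ be the event in the statement, which we may assume nonempty.

An element $\chi$ of the partition, supported in a ball $V$, satisfies $\int\chi|f|\le|\int\chi f|+2\int_V|f-f_V|$ for every $f$, where $f_V$ is the mean over $V$. Apply this to the components of $q$, use Poincaré's inequality, and sum. This gives
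$$c\|q\|_{L^1}\le\sum_\iota|\Phi(Y_{j\iota})|+C2^{-j}\|q\|_{W^{1,1}} .$$
If $C_0$ is large, Proposition 4.3 and (4.2) yield $\sum_\iota|\Phi(Y_{j\iota})|\ge ck^{2/m}$ on $\mathcal E$. There are $O(k)$ terms, so
$$\sum_\iota|\Phi(Y_{j\iota})|^2\ge ck^{4/m-1}\qquad\text{on }\mathcal E.\tag{5.1}$$

Let $\omega'$ be an independent copy of $\omega$. Consider the path $t\mapsto X(\omega\cos t+\omega'\sin t)$ and the event
$$\mathcal G=\{\omega_\iota^2+\omega_\iota'^2\le j^2\text{ for all }\iota\}.$$
Since $\mathcal E$ is nonempty and $c_0$ is small, on $\mathcal G$ the whole path stays in a small $C^1$ ball around $X_0$. Its first two time derivatives are $O(js2^j)$ in $C^1$. So Lemma 5.1 applies with $\kappa=Cjs2^j\le1$.

For $0\le t\le 1$ and a suitable constant $C_1$, the lemma gives, on $\mathcal G$,
$$\Lambda:=2S(0)-S(t)-S(-t)+C_1\kappa t^2k^{1+2/m}\ \ge\ \Big(ts\Big|\sum_\iota\omega'_\iota\Phi(Y_{j\iota})\Big|-4\gamma_k\Big)_+ .$$
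Rotations of $(\omega,\omega')$ preserve both its law and $\mathcal G$. Hence $\mathbb E[\mathbf 1_{\mathcal G}S(t)]$ does not depend on $t$, and
$$\mathbb E[\mathbf 1_{\mathcal G}\Lambda]\le C_1\kappa t^2k^{1+2/m}.\tag{5.2}$$

Now fix $\omega\in\mathcal E$. By (5.1), with probability at least $1/2$ in $\omega'$,
$$s\Big|\sum_\iota\omega_\iota'\Phi(Y_{j\iota})\Big|\ge d_0:=c\,s\,k^{2/m-1/2}.$$
The conditional probability that $\mathcal G$ fails is at most $C2^{jm}e^{-j^2/8}$, which is at most $1/4$ when $k_0$ is large.

Suppose $t:=5\delta/d_0\le1$. Then $\mathcal G$ holds and $\Lambda\ge\delta$ with conditional probability at least $1/4$. Since $\Lambda\ge0$ on $\mathcal G$, (5.2) gives
$$\mathbb P(\mathcal E)\le\frac{4C_1\kappa t^2k^{1+2/m}}{\delta}\le C\,j\,k^{2-1/m}\,\frac\delta s .$$
If instead $5\delta/d_0>1$, the right-hand side exceeds one for large $C$. ∎

### 5.3 The low eigenvalues

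Proposition 5.2 leaves out finitely many gaps. For these a qualitative statement suffices.

**Lemma 5.3.** *Almost every datum has simple spectrum.*

*Proof.* Fix $2\le k<k'$. Let $\mathcal N$ be the set of data with
$$\lambda_{k-1}<\lambda_k=\dots=\lambda_{k'}<\lambda_{k'+1},$$
and let $X_0\in\mathcal N$. The forms are bounded on $H^1$ and depend analytically on $X$ in the $C^1$ norm. By analyticity of Riesz projections [Kat, Ch. VII], the function
$$V(X)=\sum_{k\le i<i'\le k'}(\lambda_i-\lambda_{i'})^2$$
is real analytic near $X_0$ in $\mathcal X^1$. We claim that it does not vanish identically near $X_0$.

In (M) and (D), the function $w$ is $C^1$. At a maximum of $|w|$ we have $dw=iw\xi$ with $\xi$ real. At this point,
$$\operatorname{tr}_gq=-\tfrac12\big(m\lambda+(m-2)|\xi|^2\big)w^2\ \text{ in (M)},\qquad q=-(\lambda+2p|\xi|^2)w^2\ \text{ in (D)} .$$
So $\Phi(Y)\ne0$ for some $Y$, and the eigenvalue splits at first order.

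In (E) we use one stage of the Nash–Kuiper construction [Nas, Kui], in the following form. Let $X_1$ be a smooth embedding of positive codimension with induced metric $g_1$, let $g'>g_1$ be smooth, and let $\epsilon>0$. Then there is a smooth immersion $X_2$ whose induced metric is $\epsilon$-close to $g'$ in $C^0$ and which satisfies
$$\|X_2-X_1\|_{C^1}\le C\|g'-g_1\|_{C^0}^{1/2},$$
with $C$ independent of $g'$ and $\epsilon$.

Choose $X_1$ close to $X_0$. By [Uhl], choose $g'>g_1$ close to $g_1$ with simple spectrum. Eigenvalues are continuous in the $C^0$ norm of the metric, so $V(X_2)\ne0$ for small $\epsilon$. Since $X_2$ can be made arbitrarily $C^1$-close to $X_0$, the claim follows.

Consequently $\partial_Y^NV(X_0)\ne0$ for some $N$ and some $Y$, which we may take smooth. This persists on a convex neighborhood of $X_0$. By Rolle's theorem, each line parallel to $Y$ meets $\mathcal N$ in at most $N$ points of that neighborhood. So $\mathcal N$ is shy near $X_0$, and hence shy. Take the union over $k,k'$. ∎

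*Proof of Theorem 3.1 and of the sufficiency in Theorem 3.2(3).* If $r<\infty$, let $\delta_k=k^{-r/m-3}$. If $r=\infty$, let $(\delta_k)$ decay faster than every power. Fix an admissible $X_0$, take $\mathcal U$ and $j(k)$ from Proposition 5.2, and set
$$s_j=j^{-3}2^{3mj}\max\{\delta_k:j(k)=j\},\qquad Y=\sum_{j\ge j_0}s_j\sum_\iota\omega_{j\iota}Y_{j\iota},$$
where $j_0$ is large and the $\omega_{j\iota}$ are independent standard Gaussians.

For finite $r$ we have $s_j\asymp j^{-3}2^{-jr}$. For $r=\infty$ we have $s_j=O(2^{-jN})$ for every $N$. In both cases $s_j\le c_0j^{-1}2^{-j}$ for large $j$. Almost surely $\max_\iota|\omega_{j\iota}|\le j/2$ for all large $j$, so the series converges in $\mathcal X^r$.

Fix any $X'\in\mathcal X^r$. For large $k$, condition on all levels other than $j=j(k)$. Proposition 5.2 gives
$$\mathbb P\Big(X'+Y\in\mathcal U,\ \max_\iota|\omega_{j\iota}|\le j/2,\ \gamma_k(X'+Y)\le\delta_k\Big)\le C(\log k)^4k^{-1-1/m}.$$
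This bound is summable. By the Borel–Cantelli lemma, the law of $Y$ vanishes on every translate of the Borel set
$$\{X\in\mathcal U:\gamma_k\le\delta_k\text{ for infinitely many }k\}.$$
Countably many such neighborhoods $\mathcal U$ cover the admissible data. Lemmas 4.1 and 5.3 complete the proof. ∎

## 6 Small gaps near elliptic geodesics

We call a closed geodesic *elliptic with angles* $\vartheta\in\mathbb R^{m-1}$ if it is embedded, has trivial normal bundle, and its linearized Poincaré map is symplectically conjugate to a product of planar rotations by $\vartheta_1,\dots,\vartheta_{m-1}$.

**Lemma 6.1.** *For every integer $r\ge7$ there is $N_r$ with the following property. Let $p=1$, and let $g\in C^{r-1}$ have an elliptic closed geodesic such that*
$$\mathbf n\cdot\vartheta\notin2\pi\mathbb Z\qquad\text{for all }\mathbf n\in\mathbb Z^{m-1}\text{ with }0<|\mathbf n|\le N_r .$$
*Then there are indices $k_l\asymp l^m$ with $\gamma_{k_l}\le Cl^{3-r/2}$.*

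*Proof.* Parametrize the geodesic by arclength $t\in\mathbb R/L\mathbb Z$. A periodic $g$-orthonormal normal frame and the exponential map of a fixed smooth metric give $C^{r-1}$ coordinates $(t,y)$, in which $g\in C^{r-2}$. On $\{y=0\}$ the metric is the identity, and the geodesic equation gives $\partial_yg^{tt}=0$. Conjugation by $(\det g)^{1/4}$ turns $\Delta$ into $D_ag^{ab}D_b+V$, with $V\in C^{r-4}$.

Let $\nu=2\pi l/L$, $\epsilon=\nu^{-1/2}$ and $y=\epsilon z$. On functions $e^{i\nu t}v(t,z)$, this operator acts on $v$ as $\nu^2+\nu\mathcal L_\epsilon$, where
$$\begin{aligned}\mathcal L_\epsilon={}&\epsilon^{-2}(g^{tt}-1)+\epsilon^{-1}(g^{tj}D_j+D_jg^{tj})+D_tg^{tt}+g^{tt}D_t+D_ig^{ij}D_j\\&+\epsilon(D_tg^{tj}D_j+D_jg^{tj}D_t)+\epsilon^2(D_tg^{tt}D_t+V).\end{aligned}$$
Here $D_j=D_{z_j}$, and the coefficients are evaluated at $(t,\epsilon z)$.

With $M=r-4$, Taylor's formula gives
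$$\mathcal L_\epsilon=\sum_{i<M}\epsilon^i\mathcal L_i+\epsilon^M\mathcal R_\epsilon .$$
These operators have order at most two. The coefficients of $\mathcal L_i$ are polynomial in $z$ and $C^{r-4-i}$ in $t$. Those of $\mathcal R_\epsilon$ are bounded by a fixed polynomial in $|z|$.

The leading term is $\mathcal L_0=2D_t+\mathcal Q(t)$, where $\mathcal Q/2$ is the Weyl quantization of the quadratic Hamiltonian of the linearized geodesic flow. The propagator of $\mathcal L_0v=0$ is therefore metaplectic [Fol, Ch. 4]. At time $L$ it is conjugate, up to a phase, to a product of harmonic oscillator propagators. Transporting the Hermite basis and correcting the phases yields $L$-periodic functions $e_{\mathbf n}(t,z)$, $\mathbf n\in\mathbb N_0^{m-1}$, with
$$\mathcal L_0e_{\mathbf n}=(E_0+2\,\mathbf n\cdot\vartheta/L)\,e_{\mathbf n}.$$
Here $e_0$ is a complex Gaussian in $z$. For each $t$ and $N$, the quotients $e_{\mathbf n}/e_0$ with $|\mathbf n|\le N$ form a basis of the polynomials of degree at most $N$. All coefficients are $C^{r-3}$ in $t$.

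Let $\mathcal C^s$ be the space of finite sums $\sum c_{\mathbf n}(t)e_{\mathbf n}$ with periodic $C^s$ coefficients. Starting from $v_0=e_0$, we find $v_j\in\mathcal C^{r-3-j}$ and $E_j\in\mathbb C$, for $1\le j<M$, such that
$$(\mathcal L_0-E_0)v_j=\sum_{i=1}^j(E_i-\mathcal L_i)v_{j-i}.$$
By induction, the right-hand side belongs to $\mathcal C^{r-4-j}$, and its degree is bounded by a number $N_r$ depending only on $r$. On the coefficient $c_{\mathbf n}$, the left-hand side acts as $2D_t+2\mathbf n\cdot\vartheta/L$. For $\mathbf n\neq0$ this operator is invertible on periodic functions and gains one derivative. For $\mathbf n=0$ we choose $E_j$ to cancel the mean and integrate.

Multiply $e^{i\nu t}\sum_{j<M}\epsilon^jv_j$ by a fixed cutoff in $y$, which causes an exponentially small error, and undo the conjugation. We obtain $u$ with
$$\|(\Delta-E)u\|\le C\nu\epsilon^M\|u\|=C\nu^{3-r/2}\|u\|,\qquad E=\nu^2+O(\nu).$$
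By self-adjointness we may take $E$ real. Then $\bar u$ satisfies the same estimate, and $\int u^2\,dV_g=o(\|u\|^2)$ by the Riemann–Lebesgue lemma. The estimate therefore holds, with a larger constant, on the two-dimensional span of $u$ and $\bar u$.

So two eigenvalues lie within $C\nu^{3-r/2}$ of $E$. By (2.1), their indices are comparable to $l^m$. ∎

*Completion of the proof of Theorem 3.2.* Choose $\kappa_1,\dots,\kappa_{m-1}>0$ so that $1,\kappa_1,\dots,\kappa_{m-1}$ are rationally independent. Starting from a smooth embedding of $\mathcal M$, flatten a small disc. Inside an $(m+1)$-plane containing this disc, attach by a thin neck a small copy of the ellipsoid
$$\Big\{(x,y)\in\mathbb R^2\times\mathbb R^{m-1}:|x|^2+\sum_j\kappa_j^2y_j^2=1\Big\},$$
keeping the neck away from $\{y=0\}$. Let $X_0$ be the resulting embedding of $\mathcal M$ in (E), and its induced metric in (M).

The circle $\{y=0\}$ is a closed geodesic. Before rescaling, its Jacobi equations are $y_j''+\kappa_j^2y_j=0$, so it is elliptic with angles $2\pi\kappa_j$. The eigenvalues of its Poincaré map are distinct and different from $1$. Hence it persists as an elliptic geodesic for nearby data, with angles $\vartheta(X)$ depending continuously on $X$. The finitely many conditions of Lemma 6.1 hold on a $C^r$ neighborhood of $X_0$. This proves part 1.

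For smooth data, $\vartheta$ is continuously differentiable. Varying the $\kappa_j$ gives $m-1$ smooth directions along which its Jacobian is invertible at $X_0$, and hence near $X_0$. In this neighborhood, each resonance set $\{\mathbf n\cdot\vartheta\in2\pi\mathbb Z\}$ with $\mathbf n\ne0$ meets every affine plane with these directions in a null set. It is therefore shy. So for almost every smooth datum near $X_0$, Lemma 6.1 applies with every $r$. Together with Lemma 5.3, this proves part 2.

Finally, suppose that $\inf_k\gamma_k/\delta_k>0$ almost everywhere. Then this holds for one of the data just found, so $\delta_{k_l}\le C_rl^{3-r/2}$ for every $r$. Since $k_l\le Cl^m$ and $(\delta_k)$ is nonincreasing, $\delta_k=O(k^{-(r-6)/(2m)})$ for every $r$. This is the necessity in part 3. ∎

## 7 Convergence rates for the ERM functionals

We use [GGHS, Cor. 1 and Lem. 13]. When $\tau_n$ and $h_n\sqrt{\lambda_k}$ are small, these results give
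$$|\lambda_k^{(n)}-\lambda_k|\le C\lambda_k\big(\tau_n+h_n\sqrt{\lambda_k}\big)\tag{7.1}$$
and, for real $f\in H^1$,
$$\langle\Delta_nP_nf,P_nf\rangle\le(1+C\tau_n)\,\mathfrak a(f,f),\qquad \|f\|^2-\|P_nf\|^2\le C\varepsilon_n\|f\|\,\mathfrak a(f,f)^{1/2}.\tag{7.2}$$
They are stated for smooth submanifolds, with constants depending only on $m$, $\eta$ and bounds for the density, curvature, reach and injectivity radius. They pass to $C^3$ submanifolds by approximating the embedding, since almost surely no two samples are at distance exactly $h_n$ for large $n$. The transport bound of Section 2.3 carries over by comparison with a smooth metric.

*Proof of Theorem 3.3.* We have $\tau_n\le K^{-\beta-5}$, and $\lambda_{K+1}\le CK$ because $m\ge2$. By (7.1),
$$|\lambda_k^{(n)}-\lambda_k|\le C\tau_nK^{3/2}\qquad(k\le K+1).\tag{7.3}$$
In particular, $\lambda_{k+1}^{(n)}-\lambda_k^{(n)}\ge cK^{-\beta}$ for $k\le K$.

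*Eigenvectors.* For $k\le K$, let $\Pi_k$ and $\Pi_k^{(n)}$ be the orthogonal projections onto the first $k$ continuum and graph modes. Let $\widetilde\Pi_k$ be the orthogonal projection onto $P_n\operatorname{ran}\Pi_k$. By (7.2),
$$\|f-P_nf\|^2\le C\tau_nK^{1/2}\|f\|^2\qquad\text{for } f\in\operatorname{ran}\Pi_K .$$
Hence $\widetilde\Pi_k$ has rank $k$, and $\|\widetilde\Pi_k-\Pi_k\|^2\le C\tau_nK^{1/2}$. Using (7.2) again and then (7.3),
$$\operatorname{tr}(\widetilde\Pi_k\Delta_n)\le(1+C\tau_nK^{1/2})\sum_{i\le k}\lambda_i\le\sum_{i\le k}\lambda_i^{(n)}+C\tau_nK^{5/2}.$$
On the other hand, expansion in the graph eigenbasis gives
$$\operatorname{tr}(\widetilde\Pi_k\Delta_n)-\sum_{i\le k}\lambda_i^{(n)}\ge\tfrac12\big(\lambda^{(n)}_{k+1}-\lambda_k^{(n)}\big)\|\widetilde\Pi_k-\Pi_k^{(n)}\|_{HS}^2 .$$
Therefore
$$\|\Pi_k-\Pi_k^{(n)}\|^2\le C\tau_nK^{\beta+5/2}\le CK^{-5/2}.$$
Subtracting consecutive projections gives $\|\phi_k^{(n)}-\phi_k\|^2\le CK^{-5/2}$ for suitable signs. Summing over $k$ proves part 1.

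*Neural responses.* Let $(a,b,c)\in\Theta$. By (7.3), the weights in $S_{n,\alpha}$ are $1+O(K^{-1})$. Also $\|v-\Pi_Kv\|\le CK^{-\alpha/m}\|v\|_{H^\alpha}$, and $\alpha/m\le1/2$. Part 1 and the Cauchy–Schwarz inequality thus give
$$\|S_{n,\alpha}a-a\|+\|S_{n,\alpha}c-c\|\le CK^{-\alpha/m}.$$
Next, $S_{n,0}b*_nP_nu=\sum_{k\le K}\langle b,\phi_k\rangle\langle u,\phi_k^{(n)}\rangle\phi_k^{(n)}$, so
$$\|S_{n,0}b*_nP_nu-b*u\|\le2\|u\|\sum_{k\le K}|\langle b,\phi_k\rangle|\,\|\phi_k^{(n)}-\phi_k\|+\|u-\Pi_Ku\|\le CK^{-\alpha/m}\|u\|_{H^\alpha}.$$
The activation is Lipschitz and commutes with the identification of graph signals with piecewise constant functions. Part 2 follows.

*Training.* Since $J_n(0)=J(0)$, both minimization problems may be restricted to measures of total variation at most $J(0)/\zeta$. For these measures the network outputs on the training signals lie in a fixed bounded set, on which the loss is Lipschitz. Pushforward does not increase total variation, and $Q_nQ_n^*$ is the identity.

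For every such measure $\rho'$ on $\Theta$, part 2 therefore gives
$$J_n\big((Q_n)_\#\rho'\big)\le J(\rho')+CK^{-\alpha/m}.$$
For $\rho=(Q_n^*)_\#\rho_n$, it gives
$$J(\rho)\le J_n(\rho_n)+CK^{-\alpha/m}.$$
Taking the infimum over $\rho'$ proves the first estimate in part 3. The second follows by integrating part 2 against $\rho$. ∎

## 8 Outlook

For finite $r$, the optimal exponent for submanifolds and metrics lies between $(r-6)/(2m)$ and $r/m+3$. We do not determine it. Nor have we optimized the exponents in Theorem 3.3, which sharper graph estimates should improve.

The obstruction in the smooth category comes from stable closed geodesics. It remains open whether almost every smooth metric of negative curvature has polynomially separated eigenvalues. Lemma 5.1 does not use roughness, so the missing ingredient is a polynomial lower bound for the coupling of neighboring eigenfunctions by perturbations whose wavelength is much longer than theirs.

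## References

[BBRR] V. Blomer, J. Bourgain, M. Radziwiłł, Z. Rudnick. Small gaps in the spectrum of the rectangular billiard. *Ann. Sci. Éc. Norm. Supér.* 50 (2017).

[BIK] D. Burago, S. Ivanov, Y. Kurylev. A graph discretization of the Laplace–Beltrami operator. *J. Spectr. Theory* 4 (2014).

[Bou] V. Boulard. Generic failure of uniform separation in planar Dirichlet spectra. arXiv:2607.26224.

[BU] S. Bando, H. Urakawa. Generic properties of the eigenvalue of the Laplacian for compact Riemannian manifolds. *Tôhoku Math. J.* 35 (1983).

[BW] D. Bleecker, L. Wilson. Splitting the spectrum of a Riemannian manifold. *SIAM J. Math. Anal.* 11 (1980).

[CDM] G. Carlier, A. Delalande, Q. Mérigot. Quantitative stability of the pushforward operation by an optimal transport map. *Found. Comput. Math.* 25 (2025).

[Chr] J. P. R. Christensen. On sets of Haar measure zero in abelian Polish groups. *Israel J. Math.* 13 (1972).

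[DE] A. Dietlein, A. Elgart. Level spacing and Poisson statistics for continuum random Schrödinger operators. *J. Eur. Math. Soc.* 23 (2021).

[Fan] K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proc. Natl. Acad. Sci. USA* 35 (1949).

[FHL] O. Fürst, E.-M. Hekkelman, M. Leimbach. Generic properties of the Laplace spectrum and eigenfunctions. arXiv:2610.40859.

[Fol] G. B. Folland. *Harmonic Analysis in Phase Space*. Princeton University Press, 1989.

[GGHS] N. García Trillos, M. Gerlach, M. Hein, D. Slepčev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.* 20 (2020).

[GK] J. Greilhuber, W. Kepplinger. On Arnold's transversality conjecture for the Laplace–Beltrami operator. arXiv:2312.16939.

[GLV] N. García Trillos, C. Li, R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171.

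[HSY] B. Hunt, T. Sauer, J. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27 (1992).

[Kat] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1976.

[Kui] N. H. Kuiper. On $C^1$-isometric imbeddings I, II. *Indag. Math.* 17 (1955).

[Lev] R. Levie, W. Huang, L. Bucci, M. Bronstein, G. Kutyniok. Transferability of spectral graph convolutional neural networks. *J. Mach. Learn. Res.* 22 (2021).

[Min] N. Minami. Local fluctuation of the spectrum of a multidimensional Anderson tight binding model. *Comm. Math. Phys.* 177 (1996).

[MVV] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7 (1987).

[Nas] J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.* 60 (1954).

[Ral] J. Ralston. On the construction of quasimodes associated with stable periodic orbits. *Comm. Math. Phys.* 51 (1976).

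[Shn] A. I. Shnirelman. The asymptotic multiplicity of the spectrum of the Laplace operator. *Uspekhi Mat. Nauk* 30 (1975).

[TBI] J. Tengler, C. Brune, J. A. Iglesias. Manifold limit for the training of shallow graph convolutional neural networks. arXiv:2601.06025.

[Uhl] K. Uhlenbeck. Generic properties of eigenfunctions. *Amer. J. Math.* 98 (1976).

[Zwo] M. Zworski. *Semiclassical Analysis*. American Mathematical Society, 2012.
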